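# How Much Safeguarding Does the Hybrid FR-CD Conjugate Gradient Method Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hybrid FR-CD conjugate gradient (CG) method of Deepho et al. has a safeguard of fixed weight $\lambda>0$ in its denominator. We replace this weight by an arbitrary sequence $\lambda_k\ge0$ and consider functions with a bounded level set and a locally Lipschitz gradient. Suppose that the third term of the direction is present and the Armijo parameter is below $1/2$. Then Wolfe steps guarantee $\liminf\|\nabla f(x_k)\|=0$ if and only if $\{\lambda_k\}$ has no square-summable majorant of bounded variation. When such a majorant exists, some run with strong Wolfe steps fails on Himmelblau's function, and the same holds for every nearby quartic. No safeguard is needed if $f$ is convex or the third term is dropped. For Armijo parameters below $1/6$, strict convexity of the level sets is not enough, even if the line search is asymptotically exact.

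**Keywords:** Unconstrained optimization, Conjugate gradient method, Global convergence, Counterexample.

**Mathematics subject classification:** 65K10, 90C52, 90C26.

## 1. INTRODUCTION

This paper concerns the problem

$$\min_{x\in\mathbb R^n}f(x),\tag{1.1}$$

where $f$ is continuously differentiable. A nonlinear conjugate gradient (CG) method for (1.1) generates

$$x_{k+1}=x_k+\alpha_kd_k,\qquad k=0,1,\dots\tag{1.2}$$

We write $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. In the classical methods $d_0=-g_0$ and $d_k=-g_k+\beta_kd_{k-1}$. The Fletcher-Reeves (FR) [6] and conjugate descent (CD) [5] parameters are

$$\beta_k^{FR}=\frac{\|g_k\|^2}{\|g_{k-1}\|^2},\qquad \beta_k^{CD}=\frac{\|g_k\|^2}{-g_{k-1}^Td_{k-1}}.$$

Zoutendijk [17] proved that the FR method converges with exact line searches, and Al-Baali [1] extended this to sufficiently accurate strong Wolfe searches. Powell [13] observed that the method can nevertheless take long sequences of very short steps. Hager and Zhang [7] corrected the Hestenes-Stiefel parameter so as to obtain sufficient descent under any line search. Yu, Guan and Chen [15] and Yuan [16] carried this correction over to other parameters; see the survey [12]. Li [9, 10] added a third term that brings the direction close to the memoryless BFGS direction.

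Following Li, Deepho, Abubakar, Malik, Ibrahim and Kiri [3] proposed a three-term hybrid of the FR and CD methods. Its denominator is the largest of the two classical denominators and a safeguard $\lambda\|d_{k-1}\|\|g_k\|$. They proved $\|g_k\|\to0$ under the Wolfe conditions for each fixed $\lambda>0$. Their proof rests on a bound $\|d_k\|\le\kappa\|g_k\|$ in which $\kappa\to\infty$ as $\lambda\to0$. Yet with $\lambda=0$ and exact line searches the hybrid is the FR method, which converges. It is therefore natural to ask whether the safeguard is needed, and if so, how much of it.

We answer this for an arbitrary sequence of weights $\lambda_k\ge0$. The function is assumed to have a bounded level set and a locally Lipschitz gradient, and convergence means $\liminf\|g_k\|=0$.

- No safeguard is needed if $f$ is convex or strongly quasiconvex, or if the third term is dropped (Theorem 2.5). The last case is close to [15, 16] and is included for comparison.
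- In general it suffices that $\{\lambda_k\}$ has no square-summable majorant of bounded variation (Theorem 2.7).
- If the third term is present and the Armijo parameter is below $1/2$, this condition is also necessary, even on the single function of Himmelblau [8] (Theorem 3.7). Thus $\lambda_k=k^{-a}$ is sufficient exactly when $a\le1/2$.
- If the third term is present and the Armijo parameter is below $1/6$, the unsafeguarded method can fail on a smooth function with strictly convex level sets and one stationary point (Theorem 3.9).

Counterexamples are known for other methods. Powell [14] made the Polak-Ribière-Polyak method cycle, using local minimizers along the search ray that need not be the first ones. Dai [2] gave a polynomial in four variables, unbounded below, on which BFGS fails. Diao [4] treated BFGS-type methods with arbitrary Wolfe constants. Liu et al. [11] made DFP wind around a circle with square-summable turning angles, a pattern that also occurs here. These works prescribe the iterates and then build a function to fit them. Our main example is instead a standard test function, used in [3] itself. The failure persists under perturbation, and the degree and dimension are the smallest possible.

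Section 2 describes the method and proves the convergence results. Section 3 gives the examples that show them to be sharp.

## 2. ALGORITHM AND THEORETICAL RESULTS

Fix $\bar t\in[0,1)$ and numbers $\lambda_k\ge0$. The search direction is

$$d_0=-g_0,\qquad d_k=-g_k+\beta_kd_{k-1}+\gamma_kg_k,\quad k\ge1,\tag{2.1}$$

where

$$\beta_k=\frac{\|g_k\|^2}{w_k}-\frac{\|g_k\|^2g_k^Td_{k-1}}{w_k^2},\qquad \gamma_k=-t_k\frac{g_k^Td_{k-1}}{w_k},\tag{2.2}$$

$$t_k=\min\Big\{\bar t,\ \max\Big\{0,\frac{g_k^T(y_{k-1}-s_{k-1})}{\|g_k\|^2}\Big\}\Big\},\tag{2.3}$$

$$w_k=\max\{\lambda_k\|d_{k-1}\|\|g_k\|,\ -g_{k-1}^Td_{k-1},\ \|g_{k-1}\|^2\}.\tag{2.4}$$

The method of [3] has $\lambda_k\equiv\lambda>0$. Taking $\bar t=0$ removes the third term. For $0<\theta<\sigma<1$, the Wolfe conditions are

$$f(x_{k+1})-f(x_k)\le\theta g_k^Ts_k,\tag{2.5}$$

$$g_{k+1}^Td_k\ge\sigma g_k^Td_k.\tag{2.6}$$

The strong Wolfe conditions replace (2.6) by $|g_{k+1}^Td_k|\le\sigma|g_k^Td_k|$.

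A *run* is a sequence generated by (1.2) and (2.1)-(2.4) with steps satisfying (2.5)-(2.6). A run *converges* if it reaches a stationary point or $\liminf\|g_k\|=0$. Otherwise it *fails*, and then $\inf\|g_k\|>0$. We consider only infinite runs, under the following assumptions.

**Assumption 2.1.** *The level set $\mathcal H=\{x:f(x)\le f(x_0)\}$ is bounded.*

**Assumption 2.2.** *The gradient of $f$ is Lipschitz continuous on bounded sets.*

Let $L\ge2\max_{\mathcal H}\|\nabla f\|$ be a Lipschitz constant of $\nabla f$ on the points within distance 1 of the convex hull of $\mathcal H$. Put $r_0=1$ and

$$u_k=\frac{g_k^Td_{k-1}}{w_k},\qquad r_k=1-(1-t_k)u_k+u_k^2,\qquad \rho_k=\frac{1-u_k}{r_k},$$

$$q_k=\frac{-g_k^Td_k}{\|d_k\|},\qquad M_k=\frac{\|d_{k-1}\|}{w_k}.$$

Let $\tau_k=t_k$ if $u_k<0$, and $\tau_k=0$ otherwise. The descent bound in the next lemma is [3, Lemma 2.2].

**Lemma 2.3.** *In every run, $-g_k^Td_k=r_k\|g_k\|^2$ with $r_k\ge3/4$. For $k\ge1$, with $1/0=\infty$,*

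$$|\rho_k|\le1+\tau_k^2/4,\tag{2.7}$$

$$M_k=\min\Big\{\frac1{\lambda_k\|g_k\|},\ \frac{\min\{1,r_{k-1}\}}{q_{k-1}}\Big\},\tag{2.8}$$

$$\rho_k^2M_k^2\le q_k^{-2}\le\rho_k^2M_k^2+\|g_k\|^{-2}.\tag{2.9}$$

*Proof.* Omit the subscript on $u,t,r,\rho$. We have

$$d_k=-(1+tu)g_k+(1-u)\frac{\|g_k\|^2}{w_k}d_{k-1}.\tag{2.10}$$

Hence $-g_k^Td_k=r\|g_k\|^2$, and $r\ge1-(1-t)^2/4\ge3/4$. Formula (2.8) now follows from (2.4).

Since $r-(u-1)=2-(2-t)u+u^2>0$, we have $\rho>-1$. Also

$$\rho=1-\frac{u(t+u)}{r}.\tag{2.11}$$

So $\rho\le1$ if $u\ge0$. If $u<0$, then $r\ge1$ and $-u(t+u)\le t^2/4$. This proves (2.7).

Let $\Pi_k$ be the orthogonal projection onto $g_k^\perp$. By (2.10),

$$\frac{d_k}{-g_k^Td_k}=-\frac{g_k}{\|g_k\|^2}+\frac{\rho}{w_k}\Pi_kd_{k-1}.\tag{2.12}$$

Taking norms gives $q_k^{-2}=\rho^2M_k^2+(1-\rho^2u^2)\|g_k\|^{-2}$. By (2.4) and (2.6), $u\ge-\sigma$, so $r-(u^2-u)=1+tu>0$. Moreover $r+(u^2-u)\ge1/2$. Thus $|\rho u|\le1$, and (2.9) follows. $\square$

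The following estimate is due to Zoutendijk [17].

**Lemma 2.4.** *Under Assumptions 2.1-2.2, $\sum q_k\|s_k\|<\infty$ and $\sum q_k^2<\infty$.*

*Proof.* Condition (2.5) reads $\theta q_k\|s_k\|\le f(x_k)-f(x_{k+1})$, and (2.6) gives $(1-\sigma)q_k\le L\|s_k\|$. $\square$

We first treat the cases that need no safeguard.

**Theorem 2.5.** *Let Assumptions 2.1-2.2 hold and let $\lambda_k\ge0$ be arbitrary. A run converges in each of the following cases.*

*(a) $\sum\tau_k^2<\infty$; in particular, $\bar t=0$.*

*(b) $f$ is convex.*

*(c) $f$ is strongly quasiconvex, in the sense that for some $\kappa>0$ we have $\nabla f(x)^T(z-x)\le-\kappa\|z-x\|^2$ whenever $x\in\mathcal H$ and $f(z)\le f(x)$.*

*Proof.* Suppose that $\|g_k\|\ge\varepsilon>0$ for all $k$.

(a) Lemma 2.3 gives $q_k^{-2}\le(1+\tau_k^2/4)^2q_{k-1}^{-2}+\varepsilon^{-2}$. Hence $q_k^{-2}=O(k)$, which contradicts Lemma 2.4.

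(b) Put $v=x_{k-1}+y_{k-1}/L$, so that $\|v-x_{k-1}\|\le1$. Then

$$f(x_k)+g_k^T(v-x_k)\le f(v)\le f(x_{k-1})+g_{k-1}^T(v-x_{k-1})+\tfrac L2\|v-x_{k-1}\|^2.$$

When $u_k<0$, this rearranges to

$$|g_k^Ts_{k-1}|+\frac{\|y_{k-1}\|^2}{2L}\le f(x_{k-1})-f(x_k).$$

Since $t_k\le\|y_{k-1}\|/\varepsilon+|g_k^Ts_{k-1}|/\varepsilon^2$, case (a) applies.

(c) Here $\kappa\|s_k\|\le q_k$. By (2.3),

$$t_k\le(L+1)\|s_{k-1}\|/\varepsilon.\tag{2.13}$$

So Lemma 2.4 gives $\sum t_k^2<\infty$, and case (a) applies again. $\square$

For general functions we introduce the following condition.

**Condition (S).** *There is no sequence $\mu_k\ge\lambda_k$ with $\sum_k(\mu_k^2+|\mu_{k+1}-\mu_k|)<\infty$.*

It can be checked by a series test.

**Lemma 2.6.** *Condition (S) holds if and only if $\sum\ell_k^2=\infty$, where*

$$\ell_k=\max_{1\le j\le k}\frac{\lambda_j}{1+(k-j+1)\lambda_j}.$$

*Proof.* With $\Psi(x)=x/(1+x)$ and $\ell_0=0$, we have $\ell_k=\Psi(\max\{\ell_{k-1},\lambda_k\})$. Hence $\ell_{k-1}-\ell_k\le\ell_{k-1}^2$ and $\lambda_k\le\ell_k/(1-\ell_k)$. If $\sum\ell_k^2<\infty$, then $\{\ell_k\}$ has bounded variation and a constant multiple of it majorizes $\{\lambda_k\}$.

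Conversely, let $\{\mu_k\}$ be a majorant as in (S), and put $v_k=\max\{\ell_k-\mu_k,0\}$. If $\ell_k>\mu_k$, then $\ell_k=\Psi(\ell_{k-1})$, so $\ell_k^2\le\ell_k\ell_{k-1}=\ell_{k-1}-\ell_k$. Otherwise $\ell_k^2\le\mu_k^2$ and $v_k=0$. In both cases, for $k\ge2$,

$$\ell_k^2\le v_{k-1}-v_k+\mu_k^2+|\mu_k-\mu_{k-1}|.$$

Summing gives $\sum\ell_k^2<\infty$. $\square$

**Theorem 2.7.** *Under Assumptions 2.1-2.2 and Condition (S), every run converges.*

*Proof.* Suppose that $\|g_k\|\ge\varepsilon>0$ for all $k$. We show that a multiple of $\{q_k\}$ violates (S). By Lemma 2.3,

$$\frac1{q_k}\le\Big(1+\frac{t_k}4\Big)M_k+\frac1\varepsilon.\tag{2.14}$$

First use $M_k\le1/q_{k-1}$. If $q_k<q_{k-1}$, then (2.13) and (2.14) give

$$q_{k-1}-q_k\le q_{k-1}^2\Big(\frac1{q_k}-\frac1{q_{k-1}}\Big)\le\frac{L+1}{4\varepsilon}q_{k-1}\|s_{k-1}\|+\frac{q_{k-1}^2}{\varepsilon}.$$

The right side is summable by Lemma 2.4. Since $q_k\to0$, the sequence $\{q_k\}$ has bounded variation.

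Next use $M_k\le1/(\lambda_k\varepsilon)$ in (2.14). It gives $\lambda_k\le5q_k/(2\varepsilon)$ as soon as $q_k\le\varepsilon/2$. Therefore $\lambda_k\le Cq_k$ for some $C$ and all $k$. Since $\sum q_k^2<\infty$, this contradicts (S). $\square$

*Remark 2.8.* For nonincreasing weights, (S) says that $\sum\lambda_k^2=\infty$. In general the position of the weights matters too. The choice $\lambda_k=1/k$ violates (S). The choice $\lambda_{2^i}=1/i$, with all other weights zero, has the same nonzero terms but satisfies (S), because $\ell_k\ge1/(2i)$ for $2^i\le k<2^i+i$.

## 3. EXAMPLES

The examples in this section are analytical and use no numerical computation. Throughout, $\bar t>0$. Put

$$\sigma_k=\frac{g_{k+1}^Td_k}{g_k^Td_k},$$

and call step $k$ *exact* if $\sigma_k=0$. The next lemma is the source of the failure. If a step stops slightly short while the gradient norm grows, the third term reduces $q_k$ by an extra factor.

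**Lemma 3.1.** *Let $r_k\ge1$. Suppose that step $k$ is exact, or that*

$$0<2\sigma_k\le\min\{\bar t,\ 1-\|g_k\|/\|g_{k+1}\|\}.\tag{3.1}$$

*Then $r_{k+1}\ge1$, $\rho_{k+1}\ge1$, and*

$$q_{k+1}\le\max\Big\{\frac{q_k}{1+\sigma_k^2/2},\ \lambda_{k+1}\|g_{k+1}\|\Big\}.$$

*Proof.* We have $-\sigma_k\le u_{k+1}\le0$, so $1\le r_{k+1}\le2$. Since $g_{k+1}^Ts_k\le0$, (2.3) and (3.1) give $t_{k+1}\ge2\sigma_k$. Thus $\rho_{k+1}\ge1$ by (2.11).

As $r_k\ge1$, the maximum defining $w_{k+1}$ is attained by its first or second entry. In the first case $1/M_{k+1}=\lambda_{k+1}\|g_{k+1}\|$. In the second case $1/M_{k+1}=q_k$ and $u_{k+1}=-\sigma_k$, so $\rho_{k+1}\ge1+\sigma_k^2/2$. Now apply (2.9). $\square$

We now work in the plane. Put $e(\psi)=(\cos\psi,\sin\psi)$ and $\nu(\psi)=(\sin\psi,-\cos\psi)$. Define angles $\chi_k$ and $\psi_k$ by

$$g_k=\|g_k\|\nu(\chi_k),\qquad d_k=\|d_k\|e(\psi_k).$$

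We say that $d_k$ *turns left* if $\psi_k=\chi_k+\phi_k$ with $0<\phi_k<\pi/2$. In that case

$$q_k=\|g_k\|\sin\phi_k.$$

Suppose that $\rho_{k+1}>0$ and $|\chi_{k+1}-\psi_k|<\pi/2$. By (2.12), $d_{k+1}$ is then a positive combination of $e(\chi_{k+1})$ and $-\nu(\chi_{k+1})=e(\chi_{k+1}+\pi/2)$, so it turns left. This observation applies to every step below that ends on one of the level curves being followed.

The letter $C$ denotes positive constants that do not depend on the iteration, and $A\asymp B$ means $A/C\le B\le CA$.

### 3.1. Functions with a belt

In the first example the iterates travel like a belt around two pulleys.

**Definition 3.2.** A function $f\in C^\infty(\mathbb R^2)$ has a *belt* at level $c_*$ if the following hold.

- **(B1)** The set $f^{-1}(c_*)$ contains two closed curves $\Gamma_1,\Gamma_2$ of positive curvature that bound disjoint convex regions. Along them $\nabla f$ is nonzero and points outward.
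- **(B2)** On the common tangent that runs from $\Gamma_1$ to $\Gamma_2$ with both curves on its left, $\|\nabla f\|$ is larger at the point of $\Gamma_2$ than at the point of $\Gamma_1$.
- **(B3)** Outside both regions there is a nondegenerate saddle point $S$ with $f(S)>c_*$.

Let $f$ have a belt, and subtract a constant so that $c_*=0$. For small $\delta>0$ and $|c|\le2\delta$, each $\Gamma_i$ continues to a positively curved component of $f^{-1}(c)$. These components fill two disjoint compact annuli. Let $D$ be the diameter of their union and $G$ the maximum of $\|\nabla f\|$ on it.

Let $z_i(\psi,c)$ be the point of the $i$th component with outward normal $\nu(\psi)$. It depends smoothly on $(\psi,c)$. Positive curvature means that $e(\psi)^T\nabla^2f(z_i)e(\psi)>0$. The support functions $h_i(\psi,c)=\nu(\psi)^Tz_i(\psi,c)$ satisfy

$$\partial_\psi h_i=e(\psi)^Tz_i,\qquad \partial_ch_i=1/\|\nabla f(z_i)\|.$$

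Write $j=3-i$. The function $(h_j-h_i)(\cdot,0)$ takes both signs, because the two regions can be separated by a line. At each of its zeros the derivative is $\pm\|z_j-z_i\|\ne0$. A zero with positive derivative is a common tangent running from $\Gamma_i$ to $\Gamma_j$. Decrease $\delta$ if necessary. The implicit function theorem then gives smooth functions $\omega_i(c)$, varying by at most $1/5$, such that

$$(h_j-h_i)(\omega_i(c)+\eta,\,c)\asymp\eta\qquad\text{for small }\eta\ge0.\tag{3.2}$$

By (B2), we can also fix $\sigma_*\in(0,\sigma]$ such that (3.1) holds with $\sigma_k=\sigma_*$ whenever $x_k$ and $x_{k+1}$ are near the two points in (B2). We take $\delta$ small enough for these neighbourhoods, and put $\rho_*=1+\sigma_*^2/2$.

Call $k$ an *$i$-index* if $x_k=z_i(\chi_k,c_k)$ with $|c_k|\le\delta$, the direction $d_k$ turns left, and $r_k\ge1$.

**Lemma 3.3.** *Let $\theta<1/2$. There are $\bar q,C_0>0$ with the following property. Suppose that $a$ is a 2-index, $|c_a|\le\delta/2$, $q_a\le\bar q$, and $G\lambda_k\le\bar q$ for all $k>a$. Then the run can be continued by strong Wolfe steps, all exact except the last, to a 2-index $b>a$. For every $Q\ge\max\{q_a,\ G\max_{a<k\le b}\lambda_k\}$,*

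$$c_a-c_b\le C_0Q,\qquad b-a\ge\frac1{C_0Q},\qquad q_b\le\max\{Q/\rho_*,\ G\lambda_b\}.\tag{3.3}$$

*Proof.* It suffices to treat the least such $Q$, which is at most $\bar q$. Every step below satisfies the hypotheses of Lemma 3.1. Hence $q_k\le Q$ and $\phi_k\asymp q_k$ throughout. We choose $\bar q$ last.

*Short steps.* At an $i$-index $k$, put $\varphi(\xi)=f(x_k+\xi e(\psi_k))$. Then $\varphi'(0)=-q_k$ and $\varphi''(\xi)=\varphi''(0)+O(\xi)$, where $\varphi''(0)$ is bounded below by a positive constant. So the first local minimizer $\xi_k$ is $O(q_k)$, and

$$\varphi(0)-\varphi(\xi_k)=\big(\tfrac12+O(q_k)\big)q_k\xi_k.$$

Since $\theta<1/2$, the exact step to this minimizer satisfies (2.5). It gives

$$\psi_{k+1}=\psi_k+\phi_{k+1},\qquad 0<c_k-c_{k+1}\le Cq_k^2.\tag{3.4}$$

*Long steps.* At an $i$-index $k$, put $\eta_k=\psi_k-\omega_i(c_k)$. Suppose that $\eta_k$ is small and $\eta_k\ge K\phi_k$, where $K\ge1$. The search line is $\nu(\psi_k)^Tx=p$, where

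$$0\le h_i(\psi_k,c_k)-p=\nu(\psi_k)^T\big(z_i(\psi_k,c_k)-z_i(\psi_k-\phi_k,c_k)\big)\le C\phi_k^2.$$

By (3.2), $h_j(\psi_k,c_k)-p\asymp\eta_k$. Hence $h_j(\psi_k,c')=p$ for some $c'$ with $c_k-c'\asymp\eta_k$. These constants do not depend on $K$. The point $x'=z_j(\psi_k,c')$ lies on the search ray and is a nondegenerate local minimizer along it. Fix $K$ so large that $c_k-c'\ge2Dq_k$.

If $i=2$, take $x_{k+1}=x'$. If $i=1$, stop short of $x'$ by a distance $O(q_k)$, at the point where $\sigma_k=\sigma_*$. There $f=c'+O(q_k^2)$, and (3.1) holds. In both cases

$$Dq_k\le c_k-c_{k+1}\le C\eta_k.\tag{3.5}$$

Since $\|s_k\|\le D$, this is a strong Wolfe step.

*One visit.* On arriving at the $i$th annulus, add a multiple of $2\pi$ to $\omega_i$ so that $-2\pi-1\le\eta_k<-1$. Take short steps until $\eta_k\ge K\phi_k$ for the first time, and then take a long step.

During the short steps $\psi_k$ advances by at most 8. By (3.4), the level therefore falls by at most $CQ\sum q_k\le CQ$. The short steps cannot continue forever: (2.9) with $\rho_k=1$ gives $q_k^{-2}\le q_{k-1}^{-2}+C$, which would force $\sum\phi_k=\infty$. When they end, (3.4) gives

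$$\eta_k=\eta_{k-1}+\phi_k+O(q_{k-1}^2)\le K\phi_{k-1}+\phi_k+O(q_{k-1}^2)\le CQ.$$

So the long step is available, and by (3.5) it lowers the level by at most $CQ$. For small $\bar q$, all levels remain in $[-\delta,\delta]$. Finally, $\psi_k$ has advanced by at least $1/2$, which takes at least $1/(CQ)$ steps.

A visit to the second annulus followed by a visit to the first ends at a 2-index $b$. This proves the first two inequalities in (3.3). The third follows from Lemma 3.1 applied to the last step. $\square$

The early weights may be large. The next lemma lets the run wait near the saddle until they have passed.

**Lemma 3.4.** *Let $\theta<1/2$ and $N\ge1$. For every $z\ne S$ sufficiently close to $S$, there are a starting point and $N$ strong Wolfe steps with $x_N=z$ and $\|d_N+g_N\|\le C\|g_N\|^2$. The constant $C$ may depend on $N$ but not on $z$.*

*Proof.* The iteration and the Wolfe conditions are invariant under rigid motions and under the rescaling $f_\varepsilon(x)=(f(S+\varepsilon x)-f(S))/\varepsilon^2$. In suitable coordinates $f_\varepsilon$ tends, in $C^1$ on bounded sets, to

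$$f_0(v_1,v_2)=\tfrac12(Bv_2^2-Av_1^2),\qquad A,B>0.$$

For $f_0$ and $x_0=(0,1)$, choose step sizes so that $x_k=(0,(\sigma/2)^k)$ for $k<N$ and $x_N=0$. All strong Wolfe inequalities hold strictly.

Keep $\alpha_0,\dots,\alpha_{N-2}$ fixed, and apply the method to $f_\varepsilon$ from $x_0=(\xi,1)$. The iterates and directions up to index $N-1$ depend continuously on $(\xi,\varepsilon)$. So for some $\xi_0>0$, all $|\xi|\le\xi_0$ and all small $\varepsilon\ge0$, these remain strong Wolfe steps. A last step to any point of the search ray near the origin is also a strong Wolfe step. Moreover, $x_{N-1}$ has positive second coordinate and $d_{N-1}$ has negative second coordinate.

Take $\varepsilon=0$ and $\xi=\xi_0$. Since $|u_k|<1$, (2.10) makes $d_k$ a positive combination of $-g_k$ and $d_{k-1}$. By induction, $x_k$ and $d_k$ have positive first coordinates. Thus $\det(d_{N-1},x_{N-1})>0$. By symmetry this determinant is negative for $\xi=-\xi_0$.

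Fix $\varepsilon>0$ small enough to preserve both signs. For every $z$ near the origin, $\det(d_{N-1},x_{N-1}-z)$ then vanishes at some $\xi\in[-\xi_0,\xi_0]$. For that $\xi$ we can take $x_N=z$. Uniformly in $\xi$, the norm $\|d_{N-1}\|$ is bounded and $w_N\ge-g_{N-1}^Td_{N-1}$ is bounded away from zero. So $u_N=O(\|g_N\|)$, and (2.10) gives the required estimate. $\square$

**Theorem 3.5.** *Let $\bar t>0$ and $\theta<1/2$, and suppose that (S) does not hold. On every function with a belt, some run with strong Wolfe steps fails.*

*If $\lambda_k\equiv0$, such a run exists for each starting point in a nonempty open set. It can be chosen so that only $O(\log k)$ of its first $k$ steps are inexact.*

*Proof.* Let $\{\mu_k\}$ be a majorant violating (S). For large $N$, both $\sup_{k>N}\mu_k$ and

$$T=\sum_{k>N}(\mu_k^2+|\mu_{k+1}-\mu_k|)$$

are as small as we please.

By (B3), some ray from $S$, with direction $e(\psi^0)$, touches $\Gamma_2$ and has it on its left. Apply Lemma 3.4 with

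$$z=S-\varepsilon\nabla^2f(S)^{-1}e(\psi^0).$$

Then $d_N=\varepsilon e(\psi^0)+O(\varepsilon^2)$. As $\varepsilon\to0$, we have $q_N\to0$ and the search ray tends to the tangent ray. It therefore contains a local minimizer $x_{N+1}=z_2(\psi_N,c)$ with $c\to0$. The step to this point satisfies (2.5), because $f$ falls by $f(S)+o(1)$ while $g_N^Ts_N\to0$.

Thus $a_0=N+1$ is a 2-index. By (2.8) and (2.9), $q_{a_0}\le\max\{\frac43q_N,\ G\mu_{N+1}\}$. So we may assume that $|c_{a_0}|\le\delta/4$ and that $q_{a_0}$ is as small as we please.

Apply Lemma 3.3 repeatedly, for as long as $|c_{a_m}|\le\delta/2$, to obtain 2-indices $a_0<a_1<\cdots$. The hypothesis $q_{a_m}\le\bar q$ is preserved by (3.3). Let $I_m=\{k:a_m<k\le a_{m+1}\}$ and put

$$\Lambda_m=G\max_{I_m}\mu_k,\qquad Q_m=\max\{q_{a_m},\Lambda_m\},\qquad E_m=\sum_{I_m}(\mu_k^2+|\mu_{k+1}-\mu_k|).$$

We have $\max_{I_m}\mu_k\le\min_{I_m}\mu_k+E_m$. The second inequality of (3.3) gives $(\min_{I_m}\mu_k)^2\le C_0Q_mE_m$. Hence

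$$\Lambda_m\le GE_m+G\sqrt{C_0Q_mE_m}\le Q_m/\rho_*+CE_m.$$

Since $\rho_*>1$, it follows that $Q_m\le q_{a_m}+CE_m$. By the third inequality of (3.3), it also follows that $q_{a_{m+1}}\le Q_m/\rho_*+CE_m$. Therefore

$$Q_{m+1}\le Q_m/\rho_*+C(E_m+E_{m+1}),\qquad\text{and so}\qquad\sum_mQ_m\le C(q_{a_0}+T).$$

The last constant does not depend on $N$ or on the number of terms. Choose $N$, and then $\varepsilon$, so that $C_0\sum Q_m\le\delta/4$. The first inequality of (3.3) then keeps $|c_{a_m}|\le\delta/2$, so the construction never stops. All iterates after $x_N$ lie in the two annuli, where $\|\nabla f\|$ is bounded away from zero.

If $\lambda_k\equiv0$, take $\mu_k\equiv0$, $N=0$ and $x_0=z$. The requirements on $x_0$ are open. Also $Q_m\le\rho_*^{-m}Q_0$, so $a_{m+1}-a_m\ge\rho_*^m/C$. Each circuit has only one inexact step. $\square$

### 3.2. Himmelblau's function

**Example 3.6.** *The coercive quartic*

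$$H(x,y)=(x^2+y-11)^2+(x+y^2-7)^2$$

*has a belt at every sufficiently small positive level.*

*Proof.* Write $H=\|R\|^2$ with $R=(x^2+y-11,\ x+y^2-7)$. The Jacobian $J$ of $R$ has determinant $4xy-1$.

One zero of $R$ is $P_1=(3,2)$, where $\det J=23$. The polynomial $x^3+3x^2-13x-38$ has a root $x\in(-3,-2)$, and $P_2=(x,11-x^2)$ is another zero of $R$. At $P_2$ we have $xy=11x-x^3<-6$, so $|\det J|>25$.

Write $J_i=J(P_i)$. As $\varepsilon\to0$, the function $H(P_i+\varepsilon v)/\varepsilon^2$ tends smoothly to $\|J_iv\|^2$. So at level $\varepsilon^2$ there are small, nearly elliptical curves $\Gamma_i$ around $P_i$. This proves (B1).

The direction of the tangent in (B2) tends to $e=(P_2-P_1)/\|P_2-P_1\|$. Let $\nu$ be the corresponding unit normal. At the contact point on $\Gamma_i$,

$$\frac{\|\nabla H\|}{\varepsilon}\to\frac2{\|J_i^{-T}\nu\|}=\frac{2|\det J_i|}{\|J_ie\|}.$$

Since $R$ is quadratic,

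$$0=R(P_2)-R(P_1)=\tfrac12(J_1+J_2)(P_2-P_1).$$

Thus $\|J_1e\|=\|J_2e\|$. The ratio of the two gradient norms therefore tends to a number greater than $25/23$, which proves (B2).

On the curve $y=1/(4x)$ we have $H_y=H_x/(2x)$ and

$$\tfrac12H_x=2x^3-21x-\tfrac{13}2+\frac1{16x^2}.$$

This changes sign on $(3,4)$, giving a stationary point $S$. At $S$,

$$H_{xx}=12x^2+4y-42>0,\qquad H_{yy}=12y^2+4x-26<0,\qquad H>8.$$

This proves (B3). $\square$

Combining Theorem 2.7, Theorem 3.5 and Example 3.6 gives the main result.

**Theorem 3.7.** *Let $0<\bar t<1$, $0<\theta<1/2$, $\theta<\sigma<1$ and $\lambda_k\ge0$. The following statements are equivalent.*

*(i) In every dimension, every run satisfying Assumptions 2.1-2.2 converges.*

*(ii) Every run with strong Wolfe steps on Himmelblau's function converges.*

*(iii) The sequence $\{\lambda_k\}$ has no square-summable majorant of bounded variation.*

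*Remark 3.8.* (a) Conditions (B1)-(B3) survive perturbations that are small in $C^2$ on a large disc. Hence $H$ can be replaced in (ii) by any quartic with sufficiently close coefficients.

(b) Degree four and dimension two are minimal. A polynomial of degree at most three with a bounded level set is a convex quadratic, so Theorem 2.5 applies. In dimension one $q_k=|g_k|$, so Lemma 2.4 applies.

(c) The theorem covers the values $\bar t=0.03$, $\theta=0.008$, $\sigma=0.02$ used in [3]. Repeating a failing run in each pair of variables gives a failing run on the Extended Himmelblau function tested there. This does not conflict with the experiments in [3], which keep $\lambda=0.01$.

(d) Deleting $\|g_{k-1}\|^2$ from (2.4) only replaces $\min\{1,r_{k-1}\}$ by 1 in (2.8), and all our proofs remain valid. For $\lambda_k\equiv0$ this gives the three-term CD direction [3, (2.3)].

### 3.3. Convex level sets

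The long steps above pass over a hill of $f$. The last example shows that failure does not require this. It also shows that case (c) of Theorem 2.5 cannot be extended to all strictly convex level sets.

**Theorem 3.9.** *Let $\lambda_k\equiv0$, $\bar t>0$ and $\theta<1/6$. There is a coercive $f\in C^\infty(\mathbb R^2)$, with strictly convex level sets $\{f\le c\}$ and a single stationary point, on which some run with strong Wolfe steps fails. In this run $\sigma_k\to0$, and no step passes the unique minimizer on its ray.*

*Proof.* *The function.* Let $B=\{v_1^4+v_2^4\le1\}$, and let $\zeta(a)$ be its boundary point with outward normal $\nu(a)$. Its support function is

$$h(a)=(|\sin a|^{4/3}+|\cos a|^{4/3})^{3/4}.$$

Since $h\ge1$ and $h^2+h'^2=\|\zeta\|^2\le\sqrt2$, we have $|h'|<2/3$.

Let $O_\omega$ denote rotation through $\omega$, and put $B_c=c\,O_{\log c}B$ for $c>0$. The support function of $B_c$ is $c\,h(\psi-\log c)$, whose derivative in $c$ is $h-h'>1/3$. So the sets $B_c$ are strictly nested, and we may define $F=c$ on $\partial B_c$. The implicit function theorem, applied to $\|O_{-\log c}x\|_4=c$, shows that $F$ is smooth away from the origin. At the point of $\partial B_c$ with outward normal $\nu(\chi)$,

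$$\nabla F=\frac{\nu(\chi)}{h(a)-h'(a)},\qquad a=\chi-\log c.\tag{3.6}$$

Direct differentiation gives

$$h(a)-h'(a)=1-a^{1/3}+O(a)\qquad(a\downarrow0).\tag{3.7}$$

Choose a point $x_0$ whose inward normal ray has the origin strictly on its left. Such a point exists because $B$ has a reflection symmetry and is not a disc. Since $F(cO_{\log c}x)=cF(x)$, we may arrange that this ray touches $B_1$. Put $c_0=F(x_0)$. The distance from the origin to the ray's line is at least 1 and less than $2c_0/3$, so $c_0>3/2$.

Let $f=\Phi\circ F$ and $f(0)=0$. Here $\Phi$ is smooth and unbounded, vanishes to infinite order at 0, and satisfies

$$\Phi'>0\ \text{on }(0,\infty),\qquad \Phi(c)=c\ \text{on }[\tfrac12,\tfrac54],\qquad \Phi'(c_0)=\varepsilon.$$

By self-similarity, the $m$th derivatives of $F$ are $O(\|x\|^{1-m})$, so $f$ is smooth at the origin. Thus $f$ has the stated properties. For small $\varepsilon$, the exact first step satisfies (2.5). It gives $F(x_1)=1$, a direction $d_1$ that turns left, and $q_1\le q_0\le3\varepsilon$. The constants below do not depend on $\varepsilon$.

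*One step.* Suppose that $c_k=F(x_k)\in[3/4,1]$, that $d_k$ turns left, and that $q_k$ is small. Along the ray, $f$ has negative derivative up to its unique minimizer. Consider any step that does not pass this minimizer and has $0\le\sigma_k\le1/4$.

The inequality $(v+w)^4\ge v^4+4v^3w+w^4/3$ shows that

$$\nu(\chi_k)^T(x_k-z)\ge\|x_k-z\|^4/C\qquad\text{for }z\in B_{c_k}.$$

Taking $z=x_{k+1}$ gives $\|s_k\|\le Cq_k^{1/3}$. Apply Simpson's rule to the nonpositive derivative of $f$ along the step:

$$f(x_{k+1})-f(x_k)\le-\tfrac16q_k\|s_k\|+O(\|s_k\|^5)=-\big(\tfrac16+O(q_k^{1/3})\big)q_k\|s_k\|.$$

So (2.5) holds. The tangent line at $x_k$ lies in $\{F\ge c_k\}$, at distance $\|s_k\|\sin\phi_k$ from $x_{k+1}$. Hence

$$c_k-c_{k+1}\le Cq_k\|s_k\|\le Cq_k^{4/3}.\tag{3.8}$$

Put $a_k=\chi_k-\log c_k$. Since $\sin(\psi_k-\chi_{k+1})=\sigma_kq_k/\|g_{k+1}\|$ and the step is short, (3.8) gives

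$$\phi_k/2\le a_{k+1}-a_k\le2\phi_k.\tag{3.9}$$

*The run.* Normalize $a_1\in[-2\pi,0)$. For $m\ge0$, let $k_m$ be the first index with $a_k\ge2\pi m$. Take exact steps at all other indices. As in Lemma 3.3, the bound $q_k^{-2}\le q_{k-1}^{-2}+C$ along exact steps shows that each $k_m$ is reached.

At $k=k_m$, the same bound and (3.9) give $0\le a_k-2\pi m\le2\phi_{k-1}\le C\phi_k$. By (3.6), (3.7) and (3.9), there is a constant $\gamma>0$ such that every step of the kind just considered satisfies

$$1-\|g_k\|/\|g_{k+1}\|\ge2\gamma q_k^{1/3}.$$

Choose the step with $\sigma_k=\gamma q_k^{1/3}$. For small $\varepsilon$, it satisfies (3.1) and $\sigma_k\le\min\{\sigma,1/4\}$. By Lemma 3.1, the sequence $\{q_k\}$ is nonincreasing, and for some constant $\gamma'>0$,

$$q_{k+1}^{-2/3}\ge q_k^{-2/3}\big(1+\tfrac12\gamma^2q_k^{2/3}\big)^{2/3}\ge q_k^{-2/3}+\gamma'\qquad(k=k_m).$$

Therefore

$$q_{k_m}\le(q_1^{-2/3}+\gamma'm)^{-3/2}.\tag{3.10}$$

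Since $x_k=c_kO_{\log c_k}\zeta(a_k)$, we have

$$\|s_k\|\le C(c_k-c_{k+1})+\|\zeta(a_{k+1})-\zeta(a_k)\|.$$

So the path from $k_m$ to $k_{m+1}$ has length at most $C$. By (3.8), it lowers the level by at most $Cq_{k_m}$. Likewise, the path from index 1 to $k_0$ lowers it by at most $Cq_1$. By (3.10), the total decrease is $O(q_1^{1/3})$, which is below $1/4$ for small $\varepsilon$.

By induction, $c_k\in[3/4,1]$ for all $k\ge1$. Thus $\|g_k\|$ is bounded away from zero by (3.6), and $\sigma_k\to0$ by (3.10). $\square$

## 4. CONCLUSIONS

The safeguard in the hybrid FR-CD method is needed only because of the third term, and only on nonconvex problems. When the third term is present and $\theta<1/2$, the weights that guarantee convergence under Assumptions 2.1-2.2 are exactly those with no square-summable majorant of bounded variation. Every other choice admits a failing run on Himmelblau's function. These runs use suitably chosen strong Wolfe steps, and we do not claim that a particular line search code produces them.

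Lemma 2.3 and Theorem 2.5(a) use only $0\le t_k<1$, so they also give an alternative to the safeguard. If one sets $t_k=0$ whenever $g_k^Td_{k-1}<0$, then every run satisfying Assumptions 2.1-2.2 converges with $\lambda_k\equiv0$.
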